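# Packetization Policy for Arbitrary Traffic with a Universal Latency and Energy Guarantee on Memoryless Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how a transmitter should bundle input symbols into packets when it knows nothing about its traffic. The link offers finitely many transmission modes, each with its own energy and its own known distribution of duration and delivered payload. Outcomes are independent across transmissions and are fed back, and no transmission lasts more than $D$ slots.

We construct a randomized online policy whose expected latency plus energy, for every arrival sequence and every horizon, is at most an absolute constant times the sum of two terms: the cost of the best policy that knows all arrivals in advance, and $D-1$ per symbol. The constant is very large, but it depends on neither the link nor the load, and the policy needs no extra capacity. In particular, every such link with one-slot transmissions admits a constant competitive ratio. The policy is assembled from steady-state rules for constant-rate traffic. We also show that a term of order $D$ per symbol is unavoidable on some links, and that no universal constant exists if the modes may change over time.

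## I. Introduction

Long packets spread the header and the energy of a transmission over many symbols. They also take longer to fill and are more likely to fail. Razi, Afghah and Abedi [1] studied this trade-off for Poisson traffic of known rate on a link with Automatic Repeat Request (ARQ). They optimized a fixed packetization interval using Kingman's approximation. The design question behind their work is broader: how close can a transmitter come to the best latency and energy of *any* policy when its traffic is unknown and changing, and does steady-state analysis help in that case?

Much of the theory assumes a stationary model. Deb and Serfozo [2] found optimal batching rules for Poisson arrivals when the service time does not depend on the batch size. Xu, Zhou and Niu [3] compute policies for size-dependent service times and energies, again under Poisson arrivals. Berry and Gallager [4] analyzed the asymptotic power–delay trade-off under fading. Neely [5] allows arbitrary traffic, with additive guarantees relative to policies of finite lookahead.

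Constant competitive ratios are known for several error-free servers. These include instantaneous service at a fixed fee [6], [7] or a subadditive fee [8], and speed scaling with a general power function [9], [10]. For latency alone, they include batches of affine [11] or constant [12] duration. Lu, Ren and Liu [13] combine a fixed fee with deterministic processing times, and find an optimal deterministic ratio that is linear in the spread of those times.

We give one guarantee for all memoryless links with finitely many modes and known statistics. If transmissions last at most $D$ slots, our policy satisfies

$$\text{expected latency plus energy}\le C\,\big[\text{optimum}+(D-1)\times\text{number of symbols}\big],$$

where $C$ is an absolute constant and the optimum knows the arrivals in advance. The closest works [6]–[13] have far smaller constants in their own settings. The differences here are: i) transmissions may fail, and the policy chooses among modes of different reliability; ii) payloads, durations and energies are arbitrary, with no convexity or subadditivity; and iii) fixed fees, capacity limits and random service are treated together, at every load. Near capacity, a policy that falls behind may never catch up. It must therefore match the service rate of the optimum exactly, while using modes whose randomness may be different.

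We borrow two design ideas: choosing a rate whose cost matches the backlog [9], [10], and buying service once the accumulated delay pays for it [6]. The main new step converts a procedure that clears most of a backlog *on average* into a steady-state rule for a strictly higher arrival rate.

Section II defines the model. Section III constructs the policy and bounds its delay terms. Section IV gives the main theorem, and Section V shows its limits. Section VI concludes, and the longer proofs are in the Appendix.

## II. System Model

Time is divided into slots. We write $x^+=\max(x,0)$ and $A(s,t]=\sum_{u=s+1}^tA_u$, and likewise for other sequences. Table I lists the main notation.

**Table I. Notation summary.**

| Symbol | Description |
|---|---|
| $A_t,\ Q_t$ | arrivals in slot $t$, and backlog after it |
| $\tau,\ S,\ e_a$ | duration, capacity and mean energy of a transmission |
| $D$ | maximum duration |
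| $\Lambda(m)$ | largest constant rate sustainable at cost $m$ per slot |
| $m_j,\ \lambda_j,\ T_j$ | cost, rate and time scale of level $j$ |
| $Y_t,\ \Omega_j$ | virtual backlog, and slots in which level $j$ is open |

The queue starts empty, and $A_t\ge0$ symbols arrive at the start of slot $t$. The sequence $(A_t)$ is arbitrary but fixed in advance. Amounts need not be integers.

A *link* is a finite set of modes. Mode $a$ has mean energy $e_a\ge 0$ and a distribution of $(\tau,S)$ on $\{1,\dots,D\}\times[0,\infty]$. A transmission occupies $\tau$ consecutive slots and cannot be interrupted. At its end, it delivers up to $S$ of the symbols present at its start, and the transmitter learns $(\tau,S)$. Unused payload is padded. Given the mode, the outcome is independent of the past. One mode is idling, with $(\tau,S)=(1,0)$ and no energy.

For the link of [1] with a maximum payload $k_{\max}$, take a slot to be one bit time. With $H$ header bits, $N$ bits per symbol and bit error probability $\beta$, mode $k\le k_{\max}$ has $\tau=H+kN$. It has $S=k$ with probability $(1-\beta)^{H+kN}$, and $S=0$ otherwise. Repeating a mode is ARQ. Codes, power levels and hybrid ARQ with a bounded number of rounds give further modes. Finite-state i.i.d. fading known to the transmitter is a case of $D=1$, in which a mode assigns a packet format to each channel state.

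Let $e_t$ be the mean energy of the transmission started in slot $t$, or zero if none starts. The expected latency plus energy over $n$ slots is

$$J_n=\mathbb E\sum_{t\le n}(Q_{t-1}+A_t+e_t).$$

An *online* policy knows the link, the arrivals so far and past outcomes. A *clairvoyant* policy also knows all future arrivals, but not future outcomes. Both may randomize. Let $J_n^*$ be the infimum of $J_n$ over clairvoyant policies. We fix any clairvoyant policy, call it the *benchmark*, mark its variables with a star, and put

$$c_t=\mathbb E[Q^*_{t-1}+DA_t+e_t^*].$$

We design our policy for the *late-filling* link, on which a transmission delivers up to $S$ of the symbols present at its end. On the real link, we start each transmission $D-1$ slots later. Every symbol it would have carried has arrived by then, so deliveries are delayed by at most $D-1$ slots. The real cost therefore satisfies

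$$J_n\le \mathbb E\sum_{t\le n}(Q_{t-1}+DA_t+e_t),\tag{1}$$

where the right side is evaluated on the late-filling link. The benchmark always uses the real link.

## III. Delay Terms in the Proposed Policy

The policy has two stages. A virtual queue selects a service rate, and a steady-state rule for that rate forms the packets. We use the constants

$$\varepsilon=2^{-19},\quad C_0=2^{22},\quad B=2C_0/\varepsilon,\quad L=4B,\quad \kappa=\varepsilon/(4B^2C_0^2).$$

### A. Sustainable rates

Suppose that exactly $\lambda$ symbols arrive in every slot. On the late-filling link, a transmission changes the backlog by

$$q\mapsto(q+\lambda\tau-S)^+,\qquad\text{and we charge it }(q+D\lambda)\tau+e_a.\tag{2}$$

Call $\lambda$ *sustainable at cost $m$* if some randomized rule for choosing $a$ from $q$ has an invariant distribution under which the mean charge is at most $m\,\mathbb E\tau$.

**Lemma 1.** For each $m>0$ there is a largest sustainable rate $\Lambda(m)$, and $\Lambda(m)\le m/D$. Moreover, $\lambda\le\Lambda(m)$ if some policy for (2) has the following property: for every $n$, the mean total charge of its first $n$ transmissions is at most $m$ times their mean total duration.

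*Proof.* See Appendix.

For each *level* $j\in\mathbb Z$, define

$$m_j=B^j,\quad\lambda_j=\Lambda(m_j),\quad\delta_j=\lambda_j-\lambda_{j-1},\quad T_j=\lceil m_j/\delta_j\rceil,$$

with $T_j=\infty$ if $\delta_j=0$. Then $\lambda_j=\sum_{i\le j}\delta_i$ and $T_j\ge D$. When $\delta_j>0$, we also have $m_j\le\delta_jT_j\le2m_j$.

Fix a rule sustaining $\lambda_j$ at cost $m_j$, and view it slot by slot as a Markov chain $(\xi_i)$. The state records $(q,a,\tau,S)$ for the current transmission and the position of the slot within it. Weighting the invariant distribution by $\tau$ and choosing the position uniformly gives a stationary law $\pi$. The function $\phi=q+D\lambda_j+e_a/\tau$ satisfies $\mathbb E_\pi\phi\le m_j$.

**Lemma 2.** There is a set $G$ of states with $\pi(G)\ge1/2$ such that, from each state in $G$ and for every bounded stopping time $\chi$,

$$\mathbb E\sum_{i<\chi}\phi(\xi_i)\le2m_j\,\mathbb E\chi.$$

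In particular, $\phi\le2m_j$ on $G$.

*Proof.* See Appendix. This is a form of Hopf's maximal inequality.

### B. Rate selection

Let $\Omega_j$ be the set of slots in which level $j$ is *open*. Put $r_t=\lambda_j$ for the highest open level $j$, and $r_t=0$ if none is open. The virtual backlog is

$$Y_0=0,\qquad Y_t=(Y_{t-1}+A_t-r_t)^+.$$

Slot $t$ has *rank* $j$ if $4m_j\le Y_t<4m_{j+1}$. At the end of slot $t$, the window $(t,t+LT_j]$ is added to $\Omega_j$ in either of two cases:

1. $Y_u\ge m_j$ in each of the last $T_j$ slots.
2. Slot $t$ has rank $j$, and a fresh coin with success probability $1/T_j$ succeeds.

Fix the horizon $n$. Windows added later do not affect $J_n$, so we omit them from the analysis. Put $\Psi=\sum_jm_j|\Omega_j|$.

Under the first rule, a run of $\ell\ge T_j$ slots with $Y\ge m_j$ adds at most $(L+1)\ell$ slots to $\Omega_j$. Also, $\sum_jm_j\mathbf 1\{Y_t\ge m_j\}\le2Y_t$. The coin in slot $t$ adds at most $LY_t/4$ to $\Psi$ in conditional expectation. Hence

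$$\mathbb E\Psi\le3L\sum_{t\le n}\mathbb EY_t.\tag{3}$$

### C. Packet formation

Each level may have one *session* in progress, which holds an account $Z$ of symbols to be served. The *owner* of slot $t$ is the highest level that is open or has a session in progress. If the owner has no session, it starts one with $Z=0$.

A slot owned by level $j$ is *full* if it lies in $\Omega_j$, and *light* otherwise. The owner adds $\lambda_j$ to its account in a full slot and $\lambda_{j-1}$ in a light slot. A session proceeds as follows.

1. It does not transmit in the first $2D$ slots that it owns. These form its *guard*.
2. It then draws $\xi_0$ from $\pi$ conditioned on $G$. The transmission containing $\xi_0$ is only simulated. The following ones are sent back to back in owned slots, and their outcomes drive the chain. Each replaces $Z$ by $(Z-S)^+$ at its end.
3. It keeps a clock $b$, which is zero at the end of the guard and advances by one in each owned slot. If it loses ownership after completing its guard, it is *interrupted*. It then adds $D$ to $b$, continues sending through the transmission containing $\xi_b$, and waits until it is the owner again.
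4. It ends after the first transmission at whose end $Z=0$ and it has owned at least $T_j$ light slots.

The link idles when no session is sending. After an owned slot past the guard, the last chain index used lies in $[b,b+D-1]$. An interruption therefore takes fewer than $2D$ extra slots. It is always caused by the start of a higher session, so the owners of those slots are still in their guards. Thus transmissions never overlap and, given the windows, no level is affected by lower levels.

In every slot, the accounts receive at least $r_t$. Induction gives

$$Q_t\le Y_t+\sum_jZ_j(t),\tag{4}$$

where $Z_j(t)$ is the account of level $j$ after slot $t$, taken as zero if there is no session.

**Proposition 3.** Conditionally on the windows,

$$\mathbb E\sum_t\Big(e_t+\sum_jZ_j(t-1)\Big)\le211\,\Psi.$$

*Proof.* See Appendix.

### D. Cost of excess traffic

We next show that the benchmark cannot outrun a sustainable rate cheaply. A *round* at rate $\lambda$ from $x>0$ is a policy for (2) that starts at $q=x$ and makes a bounded, nonzero number of transmissions.

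**Lemma 4.** Suppose that a round at rate $\lambda$ from $x$ has mean duration $\theta$, mean total charge at most $4x\theta$, and mean final backlog at most $\varepsilon x$. Then

$$\Lambda(C_0x)\ge\lambda+\frac{\varepsilon x}{\theta+D}.$$

*Proof.* See Appendix.

Repeating the round would not prove this lemma. Its final backlog may be very large with small probability, and the cost of repetition depends on the second moment of that backlog.

**Proposition 5.** If $A(s,t]\ge\lambda_{j-1}(t-s)+m_j$ and $\mathbb EQ_t^*\le\kappa m_j$, then $T_j<\infty$ and

$$c(s,t]\ge\kappa\,m_jT_j.$$

*Proof.* See Appendix.

### E. Expected virtual backlog

**Proposition 6.** $\sum_{t\le n}\mathbb EY_t\le(9BL/\kappa)\,c(0,n]$.

*Proof.* Suppose that $Y\ge m_j$ throughout $(s,t]$. By the first opening rule, each level $i<j$ is closed in at most $T_i$ of these slots. We have $r_u\ge\sum_i\delta_i\mathbf 1\{u\in\Omega_i\}$ and $\sum_{i<j}2m_i\le m_j$. Therefore

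$$A(s,t]\ge Y_t-Y_s+\lambda_{j-1}(t-s)-m_j+\sum_{i\ge j}\delta_i\,|\Omega_i\cap(s,t]|.\tag{5}$$

Call a slot $t\le n$ of rank $j$ *bad* if $\mathbb EQ_t^*\le\kappa m_j$. Every other slot has $Y_t\le4Bc_t/\kappa$.

Consider the bad slots whose ranks have a given parity, in time order. Such a slot $t$ of rank $j$ is *covered* if there is an earlier mark $t_0$ of rank $k\ge j$ with $t-t_0\le LT_k$. It is a *mark* if it is uncovered and its coin succeeds.

Let $t$ be an uncovered bad slot of rank $j$. Let $t_0$ be the last earlier mark, or $0$ if there is none. We claim that Proposition 5 applies for some $s\in[t_0,t)$.

If $Y_s<2m_j$ for some $s\in[t_0,t)$, take the last such $s$. Then $Y_t-Y_s\ge2m_j$, and (5) proves the claim. Otherwise, $t_0$ is a mark of rank $k\ge j-1$, and parity gives $k\ge j$. Since $t$ is uncovered, the window opened by the coin at $t_0$ lies in $(t_0,t]$. It contributes at least $Lm_k>Y_{t_0}$ to (5), so $s=t_0$ works.

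Hence $T_j<\infty$ and $c(t_0,t]\ge\kappa m_jT_j$. The intervals between consecutive marks are disjoint, so on every sample path

$$\sum_{\text{marks}}m_jT_j\le c(0,n]/\kappa,$$

where $j$ denotes the rank of each mark.

An uncovered bad slot of rank $j$ has $Y_t\le4Bm_j$ and becomes a mark with conditional probability $1/T_j$. These slots therefore contribute at most $4Bc(0,n]/\kappa$ in expectation. A mark of rank $k$ covers at most $LT_k$ slots, each with $Y_t\le4Bm_k$. Covered slots thus contribute at most $4BLc(0,n]/\kappa$. Adding both parities and the slots that are not bad gives the factor $[8B(L+1)+4B]/\kappa\le9BL/\kappa$. ∎

## IV. Performance of the Packetization Policy

**Theorem 7.** There is an absolute constant $C<2^{300}$ with the following property. For every link of Section II, the online policy of Section III satisfies

$$J_n\le C\big(J_n^*+(D-1)A(0,n]\big)$$

for every arrival sequence and every horizon $n$.

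*Proof.* Combining (1), (3), (4) and Propositions 3 and 6 gives

$$J_n\le DA(0,n]+(1+633L)\sum_{t\le n}\mathbb EY_t\le\Big[1+(1+633L)\frac{9BL}{\kappa}\Big]c(0,n].\tag{6}$$

The quantity $c(0,n]$ is the cost of the benchmark plus $(D-1)A(0,n]$. Take the infimum over benchmarks. ∎

**Remark.** By (6) and Proposition 6, the quantities $J_n^*+(D-1)A(0,n]$ and $DA(0,n]+\sum_{t\le n}\mathbb EY_t$ agree up to absolute constant factors. The second depends on the link only through $D$ and $\Lambda$. In this sense, one steady-state curve determines the optimal performance under all traffic.

### A. Special cases

If $D=1$, the policy is $C$-competitive at every horizon. If every transmission that delivers symbols lasts at least $d$ slots, each symbol costs at least $d$. The ratio of total costs on finite traffic is then at most $2CD/d$.

For random traffic independent of the link, the theorem applies after conditioning on the arrivals. Dividing by $n$ gives the corresponding bound for long-run averages. This includes Poisson traffic of unknown rate.

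### B. Energy efficiency

The objective of saving energy under a mean delay constraint was also considered in [1]. Suppose that a clairvoyant policy achieves mean delay at most $d_0$ and mean energy at most $E_0>0$ per symbol. Run our policy with all energies multiplied by $(d_0+D-1)/E_0$. Theorem 7 then gives, simultaneously,

$$\text{mean delay}\le2C(d_0+D-1),\qquad\text{mean energy per symbol}\le2CE_0.$$

## V. Lower Bounds

Both examples use a familiar device from online scheduling, also used in [12]: after an early mistake, a saturating stream prevents recovery.

**Proposition 8.** For every even $D$, there is an error-free link with no energy cost on which every randomized online policy has an arrival sequence with

$$J_n^*/n\to1,\qquad A(0,n]/n\to1,\qquad\liminf_nJ_n/n\ge1+D/4.$$

*Proof.* Besides idling, take a short mode $(\tau,S)=(1,1)$ and a long mode $(D,2D)$. Let $3D/2$ symbols arrive in slot 1, and consider two continuations.

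- In sequence I, one symbol arrives in every slot after $D$.
- In sequence II, $D$ symbols arrive in slot $D/2+1$, and one arrives in every slot after $3D/2$.

A clairvoyant policy empties the queue before the stream begins. In I, it starts a long packet at once. In II, it sends $D/2$ short packets and then a long one. It pays one per slot thereafter, which is optimal.

During the stream, short packets and idling do not reduce the backlog, and a long packet leaves at least $D-1$ symbols. A backlog of at least $D/2$ at the end of a transmission therefore persists forever.

Let $E$ be the event that the online policy starts a long packet by slot $D/2$. It has the same probability under both sequences.

Suppose that $E$ fails under I. If no long packet starts by slot $D$, at least $D/2$ symbols remain then. Otherwise, one starts in $(D/2,D]$ and leaves at least $D/2$ stream symbols behind.

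Suppose that $E$ holds under II. That packet ends no earlier than slot $D$ and misses the second burst. If no other long packet starts by slot $3D/2$, at least $D/2$ symbols remain then. Otherwise, one starts in $(D,3D/2]$ and leaves at least $D/2$ stream symbols behind.

Under one of the two sequences, the backlog thus stays at least $D/2$ with probability at least $1/2$. ∎

**Proposition 9.** If the modes may depend on time, no universal competitive ratio exists, even for $D=1$ and an error-free link known in advance.

*Proof.* Let $k^2$ symbols arrive in slot 1. That slot offers $S=k^2$ at energy $k^3$, or $S=k^2-k$ for free. Later slots offer only $S=1$, for free. If the policy pays with probability at least $1/2$, send nothing more. Its cost is at least $k^3/2$, while the optimum is at most $2k^2$. Otherwise, send one symbol in every later slot, which gives a limiting ratio of at least $k/2$. ∎

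## VI. Concluding Remarks

On a known memoryless link with finitely many modes, steady-state rules for constant-rate traffic suffice to serve arbitrary traffic. The loss is a constant factor and a term of the order of the longest packet time per symbol. That term vanishes for one-slot transmissions and is unavoidable in general.

The constant obtained here is far from practical, and we have not bounded the work needed to compute the rules. It remains to find a small constant, to handle unknown link statistics, and to decide whether the additive term can be removed for the particular link of [1].

## Appendix

### Proof of Lemma 1

A sustaining rule and its invariant distribution amount to a law of $(q,a)$ under which $(q+\lambda\tau-S)^+$ has the law of $q$, and

$$\mathbb E[(q+D\lambda-m)\tau+e_a]\le0.$$

This inequality gives $D\lambda\le m$ and $\mathbb Eq\le mD$, so such laws are tight. The transition is continuous in $(q,\lambda)$, and the integrand is continuous and bounded below. Both conditions therefore pass to weak limits. Since idling sustains $\lambda=0$, the maximum exists.

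For the second claim, average the laws of $(q,a)$ over the first $n$ transmissions. These averages satisfy the inequality and are invariant up to $O(1/n)$ in total variation. Any weak limit sustains $\lambda$. ∎

### Proof of Lemma 2

We follow Garsia's argument [14]. Let $P$ be the transition operator. The optimal stopping values for the reward $\phi-2m_j$ are

$$v_0=0,\qquad v_{k+1}=(\phi-2m_j+Pv_k)^+.$$

They are integrable and nondecreasing in $k$. Stationarity gives

$$\int_{\{v_{k+1}>0\}}(\phi-2m_j)\,d\pi\ge\int v_{k+1}\,d\pi-\int v_k\,d\pi\ge0.$$

Hence $\pi(v_{k+1}>0)\le1/2$. Let $G$ be the set on which every $v_k$ vanishes. ∎

### Proof of Proposition 3

Since the link is memoryless, we may give each session its own independent chain. Fix a level $j$ with $T_j<\infty$, condition on all higher levels, and omit the subscript $j$.

*Step 1: long sessions.* In a slot that uses chain index $i$, let $W_i$ be the backlog of the chain after that slot's input and before service. Thus $W_i+e_a/\tau\le\phi(\xi_i)$.

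Consider the gap given by the backlog of the chain, plus $2m$, minus $Z$. It is nonnegative after the guard, when $Z\le2D\lambda\le2m$. Inputs never decrease it, and a light slot increases it by $\delta$. A service can decrease it only by emptying $Z$, in which case it remains nonnegative. Hence

$$Z\le W_i+2m.\tag{7}$$

After the $2T$-th light slot, the guard is over and emptying $Z$ ends the session. The next $6T$ light slots increase the gap by at least $6m$. Consequently,

$$\phi(\xi_i)\ge4m\quad\text{at every index used from the }8T\text{-th light slot on.}\tag{8}$$

*Step 2: energy and owned slots.* Suppose that a session has $F$ full slots and $I$ interruptions, and uses the indices $i<\chi$. Put

$$M=F+9T+2DI,\qquad\Theta=\sum_{i<\chi}\phi(\xi_i).$$

At most $D\le T$ indices are simulated, so (8) gives $\chi\le M+\Theta/(4m)$. Apply Lemma 2 to truncations of $\chi$, rearrange, and pass to the limit. This gives

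$$\mathbb E\Theta\le4m\,\mathbb EM,\qquad\mathbb E\chi\le2\,\mathbb EM.$$

The session owns at most $\chi+2D$ slots, which is at most $3\,\mathbb EM$ in expectation. By (7), its energy plus its account summed over those slots has mean at most $10m\,\mathbb EM$.

Sessions of level $j$ start in $\Omega_j$, at least $T_j$ slots apart. Every component of $\Omega_j$ has length at least $T_j$, so there are at most $2|\Omega_j|/T_j$ sessions. The terms $m(F+9T)$ therefore sum to at most $19\Psi$ over all levels. Each interruption is caused by a distinct session start at a level $k>j$, and $2Dm_j\le m_kT_k$. Interruptions thus add at most $2\Psi$, and $\sum mM\le21\Psi$.

Energy and accounts in owned slots therefore cost at most $210\Psi$. If $o_t$ denotes the owner, we also have

$$\sum_t\mathbb E\,m_{o_t}\le63\Psi,\tag{9}$$

where slots with no owner contribute zero.

*Step 3: waiting accounts.* Call a slot *available* if no level above $j$ owns it. We claim that $\mathbb EZ_j(t)\le21m$ for every available $t$.

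Let $\nu(t)$ be the number of available slots up to $t$, plus $D$ times the number of available $u<t$ for which $u+1$ is unavailable. This function is deterministic under our conditioning. A session that starts at $s$ and completes its guard at $s'\le t$ has clock $\nu(t)-\nu(s')$.

Shift its chain indices so that they start at $\nu(s')$. Its current index exceeds $\nu(t)$ by less than $D$, so (7) gives

$$Z_j(t)\le3m+\phi(\xi_{\nu(t)}).$$

A session still in its guard has $Z\le2m$.

Let $s^+$ be the $9T$-th available slot outside $\Omega_j$, counting from $s$. If the session is still in progress after $t$, then (8) and $T\ge D$ give $\phi\ge4m$ at all indices in $[\nu(s^+),\nu(t)]$. At its first index, $\phi\le2m$. The last index $\ell\le\nu(t)$ with $\phi(\xi_\ell)<4m$ therefore satisfies $\nu(s)\le\ell<\nu(s^+)$.

Let $p_s$ be the probability that a session starts at $s$. Its initial law is at most $2\pi$. Evaluating every term on one two-sided stationary chain gives

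$$\mathbb EZ_j(t)\le3m+2\,\mathbb E_\pi\Big[\phi(\xi_{\nu(t)})\sum_sp_s\mathbf 1\{\nu(s)\le\ell<\nu(s^+)\}\Big].$$

Consecutive starts are separated by at least $T$ light slots. For each fixed $\ell$, at most nine starts can thus satisfy the condition, and the inner sum is at most nine. This proves the claim.

An account does not grow in unavailable slots, and the event $o_t>j$ depends only on higher levels. By (9), the waiting accounts cost at most

$$\sum_t\sum_j21m_j\,\mathbb P(o_t>j)\le\frac{21}{B-1}\sum_t\mathbb E\,m_{o_t}\le\Psi.$$

Adding Step 2 completes the proof. ∎

### Proof of Lemma 4

Put $\lambda'=\lambda+\varepsilon x/(\theta+D)$, $w=\theta/\varepsilon$ and $K=2^{15}$. The bound on the charge implies $D\lambda\le4x$, so $D\lambda'\le5x$. We first allow symbols to be discarded at price $w$, and then remove the need to discard.

*Step 1: a potential function.* There are $g\ge0$ and a nondecreasing, $w$-Lipschitz function $h$ with $h(0)=0$ such that

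$$h(q)=\min_{0\le y\le q,\ a}\Big\{wy+\mathbb E_a\big[(q-y+D\lambda'-g)\tau+e_a+h((q-y+\lambda'\tau-S)^+)\big]\Big\}.\tag{10}$$

This follows by the standard vanishing-discount argument [15]. Set $g=0$ and multiply the continuation value by $\gamma^\tau$, where $\gamma<1$. Value iteration from zero preserves monotonicity and the Lipschitz bound. Discarding everything and idling shows that its limit $V_\gamma$ satisfies $(1-\gamma)V_\gamma(0)\le(D+w)\lambda'$. By the Arzelà–Ascoli theorem, along some sequence $\gamma\uparrow1$ we have $V_\gamma-V_\gamma(0)\to h$ locally uniformly and $(1-\gamma)V_\gamma(0)\to g$. The limit equation is (10).

Apply (10) as an inequality along the given round, holding an extra backlog $z$ aside. The Lipschitz bound accounts for the additional arrivals and the final backlog. We obtain

$$h(z+x)-h(z)+g\theta\le(4x+z)\theta+(D+w)(\lambda'-\lambda)\theta+w\varepsilon x\le(7x+z)\theta.$$

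Thus $g\le7x$, and $h(z+x)-h(z)\le wx/8$ for $z\le Kx$. Define $f(p)=h((p-x)^+)/w$. This function is continuous and nondecreasing, and

$$f(p)\le p/8\qquad(0\le p\le Kx).\tag{11}$$

Whenever $f(p)\le p/2$, there is a mode $a(p)$ such that

$$w\,\mathbb E[f(p')-f(p)]\le-\mathbb E[(p/2-8x)\tau+e_a],\qquad p'=(p+\lambda'\tau-S)^+.\tag{12}$$

For $p\ge x$, take a minimizer $(y,a)$ of (10) at $q=p-x$. Its expectation term is at least $h(q-y)\ge0$, so $y\le f(p)\le p/2$. Restoring the $y$ discarded symbols raises the continuation value by at most $wy$. Since $q-y-g\ge p/2-8x$, this gives (12). For $p<x$, use $a(x)$.

If $f(p)<p/2$ for all $p>0$, sum (12) from an empty queue. Lemma 1 then gives $\lambda'\le\Lambda(21x)$. We may therefore assume that $f(p)=p/2$ for some $p>0$.

*Step 2: repeatable segments.* For $\sigma\in[1/4,1/2]$, let $P_\sigma>Kx$ be the first positive solution of $f(p)=\sigma p$. Put $\Delta(p)=\sigma p-f(p)$. Let $u$ maximize $\Delta(p)/\sqrt p$ on $(0,P_\sigma]$, and put $\eta=\Delta(u)/u\in(0,1/2]$. Comparison with $p=Kx$ in (11) gives $u\ge U:=Kx/16$.

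On $[0,P_\sigma]$ we have $\Delta(p)\le\eta\sqrt{pu}\le\eta(p+u)/2$. Hence

$$f(u)-f(u-y)\le(\sigma-\eta/2)y\qquad(0\le y\le u).$$

Let $v$ minimize $\Delta(p)-\eta p/4$ on $[0,\min(P_\sigma,25u)]$. This function is at least $-\eta u/4$ on $[0,u]$, and is smaller than that at the right endpoint. Thus $u<v\le25u$, and minimality gives

$$f(v)-f(v-y)\ge(\sigma-\eta/4)y\qquad(0\le y\le v).$$

The ratio of these two slopes is at least $1+\eta/2$, and $(1+\eta/2)(1-\eta/5)\ge1+\eta/4$. If $\eta u\ge50x$, it follows that

$$f(v)-f(v+5x-y)\ge(1+\eta/4)\,[f(u)-f(u-y)]\qquad(u/2\le y\le u).\tag{13}$$

Group the values of $\sigma$ by the band $[2^iU,2^{i+1}U)$ containing $u$. There are finitely many groups, and their diameters sum to at least $1/4$. If $\sigma'<\sigma$ lie in the same group, then $\Delta_\sigma(u')\ge(\sigma-\sigma')u'$, where $u'$ belongs to $\sigma'$. The maximality of $u$ gives $\eta\ge(\sigma-\sigma')/\sqrt2$.

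We can therefore select one triple $(u,v,\eta)$ from each group so that $\sum\eta\ge1/8$. Remove the triples with $\eta u<50x$. Their values of $\eta$ sum to at most $100x/U<1/16$. The remaining triples satisfy (13), lie in distinct bands, and have $\sum\eta\ge1/16$.

*Step 3: an infinite sequence of segments.* We list these triples with repetitions as $(u_k,v_k,\eta_k)$, $k\ge0$, and put

$$\mu_0=1,\qquad\mu_{k+1}=\mu_k(1+\eta_k/4).$$

Take the triples in increasing order of $u$. On reaching a triple with current multiplier $\mu$, repeat it forever if $32\mu\eta\ge1$. Otherwise, repeat it $\lceil128\mu\rceil$ times and move on.

In the second case, the multiplier grows by a factor of at least $1+32\mu\eta$, so its reciprocal falls by at least $16\eta$. The reciprocal starts at one and stays positive. Since $\sum\eta\ge1/16$, the first case must occur.

Each triple appears at most $256\mu_k$ times among the first $k$ terms. For the final triple, this holds because $r$ repetitions make the multiplier at least $\mu r\eta/4\ge r/128$. The distinct values of $u$ among these terms sum to at most $3u_{k-1}$. Hence

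$$z_k:=\sum_{i<k}(v_i+5x-u_i)\le25\cdot768\,\mu_ku_{k-1}.\tag{14}$$

*Step 4: a policy that does not discard.* The policy keeps a state $(k,p)$, initially $(0,0)$. Between transmissions, $p<v_k$, and also $p>u_{k-1}/2$ if $k\ge1$. It uses mode $a(p)$, replaces $p$ by $p'$, and makes the following moves until these conditions hold again.

- If $p\ge v_k$, move to $(k+1,u_k)$.
- If $k\ge1$ and $p\le u_{k-1}/2$, move to $(k-1,\ v_{k-1}+5x-u_{k-1}+p)$.

One upward move suffices, since $u_k\le u_{k+1}<v_{k+1}$. A downward move lands below $v_{k-1}$, so the process terminates. A transmission raises $p$ by at most $5x$, so no move decreases $z:=z_k+p$. The true backlog, started from zero, is therefore at most $z$.

Define $\Phi(k,p)=\mu_kf(p)+b_k$, where $b_0=0$ and the other constants are fixed by $\Phi(k+1,u_k)=\Phi(k,v_k)$. Upward moves do not increase $\Phi$, because $f$ is nondecreasing. Downward moves do not increase it, by (13). Applying the latter fact at $p=0$ shows by induction that $\Phi\ge0$.

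For $k\ge1$, we have $p>U/2$, so $p/2-8x\ge p/4$. Also, (14) gives $z\le2^{16}\mu_kp$. By (12), in every state, including those with $k=0$,

$$w\,\mathbb E[\text{change in }\Phi]\le8x\,\mathbb E\tau-2^{-18}\,\mathbb E[z\tau+e_a].$$

Sum this inequality over any number of transmissions, using $\Phi(0,0)=0$ and $\Phi\ge0$. The mean total charge is at most $(2^{21}+5)x\le C_0x$ times the mean total duration. Lemma 1 completes the proof. ∎

### Proof of Proposition 5

Put $\lambda=\lambda_{j-1}$ and $x=m_{j-1}/C_0$, so that $\mathbb EQ_t^*\le\varepsilon x/2$. Let $P(u)=A(s,u]-\lambda(u-s)$. By moving $s$ forward to a minimizer of $P$, we may assume that $P\ge0$ on $[s,t]$. We still have

$$P(t)\ge m_j\ge x+D\lambda.\tag{15}$$

Write $c=c(s,t]$, and note that $c\ge DA(s,t]\ge Dx$.

*Step 1: a round from the benchmark.* Start with backlog $x$ and constant arrivals $\lambda$. Simulate the benchmark on its own traffic through slot $s$. If it has a transmission in progress, simulate the rest of that transmission while idling. Then copy its modes, feeding it the actual outcomes. Stop after the first transmission, idle slots included, that empties our backlog or ends in a slot $u\ge t$.

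Let $S(s,u]$ be the total capacity of the copied transmissions completed by slot $u$. A transmission started by slot $s$ carries no later arrival, so $Q_u^*\ge A(s,u]-S(s,u]$. Until our backlog empties, it therefore satisfies

$$q_u=x+\lambda(u-s)-S(s,u]\le x+Q_u^*-P(u)\qquad(s\le u\le t).$$

The round ends fewer than $D$ slots after $t$. By (15), its backlog from the end of slot $t$ on is at most $Q_t^*$. Its mean final backlog is thus at most $\varepsilon x/2$. If $\theta$ is its mean duration, its mean charge is at most

$$x\theta+\sum_{u=s+1}^t\mathbb E[Q^*_{u-1}+e_u^*]+D\,\mathbb EQ_t^*+D\lambda(t-s+D)\le x\theta+c,$$

where the inequality uses (15) again.

If $c\le x\theta$, Lemma 4 gives $\Lambda(m_{j-1})>\lambda_{j-1}$, a contradiction. Hence $\theta<c/x$, and the mean charge is less than $2c$.

*Step 2: a larger round.* Start from $x_1=Bx$, and put $R=\lceil2c/x\rceil\ge2D$. First hold $x_1$ aside and serve the arrivals with the chain of level $j-1$, started from its stationary law. Simulate the transmission containing $\xi_0$, and send the following ones through the transmission containing $\xi_R$.

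This phase has mean duration $\theta_0\in[R-D,R+D]$, so $\theta_0\ge c/x$. Its mean charge is at most

$$x_1\theta_0+m_{j-1}(R+D)\le2x_1\theta_0.$$

Apart from $x_1$, it leaves a backlog of at most $\phi(\xi_R)$, whose mean is at most $m_{j-1}=\varepsilon x_1/2$.

Next run $B$ independent copies of the round of Step 1, one for each portion $x$ of $x_1$, and hold all leftovers aside. The total leftover has mean at most $\varepsilon x_1$. The amount held aside during a copy is independent of that copy and has mean at most $2x_1$. The copies therefore have mean total charge at most

$$B(2c+2x_1\theta)\le2x_1\theta_0+2x_1B\theta.$$

The whole round has mean duration $\theta_1=\theta_0+B\theta$ and mean charge at most $4x_1\theta_1$. Moreover, $\theta_1+D\le(B+5)c/x\le2Bc/x$. Since $C_0x_1=m_j$, Lemma 4 gives

$$\delta_j\ge\frac{\varepsilon x_1}{\theta_1+D}\ge\frac{\varepsilon x^2}{2c}>0.$$

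Substituting $x=m_j/(BC_0)$ and $T_j\le2m_j/\delta_j$ yields $c\ge\kappa m_jT_j$. ∎

## References

[1] A. Razi, F. Afghah and A. Abedi, "Channel-adaptive packetization policy for minimal latency and maximal energy efficiency," arXiv:1511.06344, 2015.

[2] R. K. Deb and R. F. Serfozo, "Optimal control of batch service queues," *Adv. Appl. Probab.*, vol. 5, 1973.

[3] Y. Xu, S. Zhou and Z. Niu, "SMDP-based dynamic batching for improving responsiveness and energy efficiency of batch services," arXiv:2501.02181, 2025.

[4] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[5] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960, 2010.

[6] D. R. Dooly, S. A. Goldman and S. D. Scott, "On-line analysis of the TCP acknowledgment delay problem," *J. ACM*, vol. 48, 2001.

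[7] A. R. Karlin, C. Kenyon and D. Randall, "Dynamic TCP acknowledgement and other stories about e/(e−1)," *Proc. STOC*, 2001.

[8] A. Bhimaraju, S. R. Etesami and L. R. Varshney, "Dynamic batching of online arrivals to leverage economies of scale," arXiv:2309.16911, 2023.

[9] N. Bansal, H.-L. Chan and K. Pruhs, "Speed scaling with an arbitrary power function," *Proc. SODA*, 2009.

[10] L. L. H. Andrew, M. Lin and A. Wierman, "Optimality, fairness, and robustness in speed scaling designs," *Proc. ACM SIGMETRICS*, 2010.

[11] B. Gfeller, L. Peeters, B. Weber and P. Widmayer, "Online single machine batch scheduling," *Proc. MFCS*, 2006.

[12] D. Christou, J. Chen, N. Sharma, A. Akella, S. Chawla and S. Shakkottai, "Online batching with lookahead: Adversarial limits and stochastic gains," arXiv:2610.16013, 2026.

[13] T. Lu, R. Ren and S. Liu, "Online network design with batch processing," arXiv:2611.33678, 2026.

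[14] A. M. Garsia, "A simple proof of E. Hopf's maximal ergodic theorem," *J. Math. Mech.*, vol. 14, 1965.

[15] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes*, Springer, 1996.
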